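# Strong Convergence of Stochastic Gradient Descent with Ill-Conditioned Learning Rates: The Exact Range on Łojasiewicz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On Bottou-Curtis-Nocedal (BCN) functions, Stochastic Gradient Descent (SGD) drives the gradient to zero with probability one if its matrix-valued learning rates have bounded condition numbers. Patel stated the same conclusion for growing condition numbers. We show that this statement is false, and we determine exactly how much polynomial growth is admissible on coercive BCN functions with the Łojasiewicz property, which include the analytic and semialgebraic ones. For adaptive learning rates with eigenvalues between multiples of $k^{-b}$ and $k^{-a}$, where $1/2<a\le b\le1$, strong convergence is guaranteed in dimension at least three if and only if $b<5a-2$ and $3b\le a+2$. The critical growth of the condition number is therefore $k^{2/7}$. We also obtain last-iterate rates, with the optimal exponent in the nondegenerate case, and we allow the noise variance to grow superlinearly in the objective.

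## 1 Introduction

Many estimation and learning tasks take the form
$$\min_{\theta\in\mathbb R^p}F(\theta),\qquad F(\theta)=\mathbb E[f(\theta,X)],$$
and are solved by the recursion
$$\beta_{k+1}=\beta_k-M_k\dot f(\beta_k,X_{k+1}).\tag{1}$$
When $M_k$ is built from a curvature estimate whose damping tends to zero, its condition number can diverge. We ask when the gradient $\dot F(\beta_k)$ still converges to zero strongly, that is, with probability one.

For bounded condition numbers, strong convergence on BCN functions [5] follows from Bertsekas and Tsitsiklis [2]; see also [17]. Li and Milzarek [8] treat scalar steps under a variance bound that is affine in the objective, as in [6]. Under the Łojasiewicz inequality, Tadić [16] and Qiu, Ma and Milzarek [14] obtain rates for scalar steps. The deterministic theory of Absil, Mahony and Andrews [1] assumes a uniform angle condition, which ill-conditioned matrices violate.

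Less is known for unbounded condition numbers. Leluc and Portier [7] prove convergence for coercive functions with a unique stationary point. Patel [10, Corollary 1] and Patel and Zhang [12, Theorem 3] state it for all BCN functions. Later, Patel and Berahas [11, §3.3] assume bounded condition numbers in the noiseless case and ask whether this is necessary.

To describe our results, suppose that $M_k$ is symmetric, may depend on the past, and satisfies
$$B(k+1)^{-b}I\preceq M_k\preceq A(k+1)^{-a}I,\qquad 0<B\le A,\quad \tfrac12<a\le b\le1.\tag{2}$$

1. We prove strong convergence on every coercive BCN function with the Łojasiewicz property whenever
$$b<5a-2\qquad\text{and}\qquad 3b\le a+2.\tag{3}$$
Saddle points and continua of stationary points are allowed. The result follows from a criterion for general schedules, which also gives rates (Theorem 1, Corollary 1).
2. We prove that (3) is necessary, including its behavior on both boundaries (Theorem 2). One of our examples refutes the two statements cited from [10,12].
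3. We enlarge the noise model, which strengthens the results above even for scalar steps. For steps $k^{-a}$, the variance may be $o(F\log^{2a}F)$ as $F\to\infty$, and $o$ cannot be replaced by $O$ (Proposition 3).

Notation is collected in §2. In §3, we explain the difficulty caused by ill-conditioning. In §4, we give the conditions on the problem. We prove convergence in §5 and sharpness in §6, and we list open questions in §7.

## 2 Notation

Dots denote gradients in $\theta$, primes denote transposes, and $\|\cdot\|$ is the Euclidean norm. The $X_k$ are independent copies of $X$, the point $\beta_0$ is fixed, and $\mathcal F_k=\sigma(X_1,\dots,X_k)$. We use the following abbreviations.

- $V(\theta)=1+F(\theta)-F_{l.b.}$, where $F_{l.b.}$ is a lower bound for $F$, and $V_k=V(\beta_k)$.
- $g_k=\dot F(\beta_k)$ and $\xi_k=\dot f(\beta_k,X_{k+1})-g_k$.
- $D_k=g_k'M_kg_k$.
- $\ell_k\le u_k$ are bounds on the eigenvalues of $M_k$, and $\kappa_k=u_k/\ell_k$.

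## 3 Challenges of Ill-Conditioned Learning Rates

The hypotheses in [10] are that the $M_k$ are symmetric and positive definite, with
$$\sum_k\lambda_{\max}(M_k)^2<\infty,\qquad \sum_k\lambda_{\min}(M_k)=\infty,\qquad \frac{\lambda_{\max}(M_k)^2}{\lambda_{\min}(M_k)}\to0.$$
Every sequence obeying (2) satisfies them. They do imply $\liminf_k\|g_k\|=0$, which is Theorem 1 of [10]. However, the passage to a limit in [10, §5.2.3] identifies an event $\{Y_k>\delta\text{ infinitely often}\}$ with the union over $\epsilon>0$ of the events $\{Y_k\ge\delta+\epsilon\text{ infinitely often}\}$. These differ, as $Y_k=\delta+1/k$ shows.

The gap cannot be closed without further assumptions. A matrix with condition number $\kappa$ can turn the step to within an angle of order $\kappa^{-1/2}$ of a level set. The iterates can then travel from near a saddle point to a region of large gradient, and back, while $F$ falls by only $O(\kappa^{-1/2})$. Powell's example for coordinate descent [13] is a classical instance of cycling near a level set.

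Convergence thus depends on whether a decrease of order $\kappa_k^{-1/2}$ is still available at time $k$. Noise can supply it, and a flat stationary point can preserve it. These two mechanisms produce the two inequalities in (3).

## 4 Conditions on Nonconvexity and Noise

### 4.1 Control on the Noise

Throughout, $F\ge F_{l.b.}$, the gradient $\dot F$ is $L$-Lipschitz, and $\mathbb E[\dot f(\theta,X)]=\dot F(\theta)$. In particular, $\|\dot F\|^2\le2LV$. A BCN function also satisfies $\mathbb E\|\dot f-\dot F\|^2\le C_1+C_2\|\dot F\|^2$. Continuing the labels of [10], we only assume the following.

> **(NM-5)** For some nondecreasing $\psi:[1,\infty)\to[1,\infty)$ and all $\theta$,
> $$\mathbb E\|\dot f(\theta,X)-\dot F(\theta)\|^2\le V(\theta)\,\psi(V(\theta)).$$

A constant $\psi$ already covers BCN functions and the model of [6].

### 4.2 Control on the Gradient

The next condition is needed only for rates and for unbounded condition numbers.

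> **(DG-3)** Every $\theta^*$ has a neighborhood on which, for some $s\in[0,1)$ and $\mu>0$,
> $$|F(\theta)-F(\theta^*)|^{1+s}\le\mu\|\dot F(\theta)\|^2.$$

This is the Łojasiewicz property with exponent $(1+s)/2$. It holds for real-analytic functions [9] and for $C^1$ subanalytic functions, including semialgebraic ones [4]. It holds everywhere with $s=0$ if $F$ is $C^2$ with invertible Hessian near each stationary point.

## 5 Strong Global Convergence

### 5.1 Stochastic Gradient Descent Method

We require two properties of (1).

> **(Q1)** Each $M_k$ is symmetric and $\mathcal F_k$-measurable. There are deterministic $0<\ell_k\le u_k$ with $\ell_kI\preceq M_k\preceq u_kI$ and $\sum_k\ell_k=\infty$.

> **(Q2)** For all $c>0$ and $v_0\ge1$, the sequence $v_{k+1}=v_k(1+cu_k^2\psi(v_k))$ is bounded.

Property (Q2) implies $\sum_ku_k^2<\infty$, and is equivalent to it for constant $\psi$. We assume (NM-5), (Q1) and (Q2) for the rest of §5. By (Q1),
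$$\ell_k\|g_k\|^2\le D_k,\qquad \|M_kg_k\|^2\le u_kD_k,\qquad \|g_k\|\,\|M_kg_k\|\le\sqrt{\kappa_k}\,D_k.\tag{4}$$

The proof has three steps. We first show that $\sum_kD_k$ is finite. We then bound each gradient by a tail of $\sum_k\sqrt{\kappa_k}D_k$ and a noise term. The main step is to show that the series remains finite when growing weights are inserted.

### 5.2 Stability by Comparison

The first lemma adds a comparison argument to the supermartingale construction of Robbins and Siegmund [15].

**Lemma 1.** *With probability one, $F(\beta_k)$ has a finite limit $F_\infty$, $\sum_kD_k<\infty$, and $\liminf_k\|g_k\|=0$.*

*Proof.* Lipschitz continuity of $\dot F$ gives
$$V_{k+1}\le V_k-D_k-g_k'M_k\xi_k+\tfrac L2\|M_k(g_k+\xi_k)\|^2.\tag{5}$$
With $c=L^2+L/2$, it follows that
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k\bigl(1+cu_k^2\psi(V_k)\bigr)-D_k.$$
Let $\Pi_k=\prod_{j<k}(1+cu_j^2\psi(V_j))$. Then $V_k/\Pi_k+\sum_{j<k}D_j/\Pi_{j+1}$ is a nonnegative supermartingale. Hence it converges, and its supremum $Z$ is finite.

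On each path, start the recursion in (Q2) at $v_0=Z$. If $V_j\le v_j$ for all $j<k$, then monotonicity of $\psi$ gives $V_k\le Z\Pi_k\le v_k$. By induction and (Q2), $\Pi_k$ increases to a finite limit. Thus $\sum_kD_k<\infty$ and $V_k$ converges. The last claim follows from (4) and $\sum_k\ell_k=\infty$. ∎

### 5.3 A Pathwise Bound on the Gradient

The next lemma is a quantitative form of the classical crossing argument (see [2]). Let
$$R_n=\sup_{m>n}\Bigl\|\sum_{k=n}^{m-1}M_k\xi_k\Bigr\|.$$

**Lemma 2.** *With probability one, for every $n$,*
$$\|g_n\|^2\le8L\sum_{k\ge n}\sqrt{\kappa_k}\,D_k+4L^2R_n^2.$$

*Proof.* Assume $g_n\ne0$. By Lemma 1, there is a first $m>n$ with $\|g_m\|\le\|g_n\|/2$. By (4),
$$\tfrac12\|g_n\|\le L\|\beta_m-\beta_n\|\le L\sum_{k=n}^{m-1}\|M_kg_k\|+LR_n\le\frac{2L}{\|g_n\|}\sum_{k\ge n}\sqrt{\kappa_k}D_k+LR_n.$$
Multiply by $2\|g_n\|$ and use $2LR_n\|g_n\|\le\frac12\|g_n\|^2+2L^2R_n^2$. ∎

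### 5.4 Weighted Descent

Let $\rho_k\ge1$ and $w_k$ be deterministic and nondecreasing, and put $\Delta_k=w_k-w_{k-1}$. For $s\in(0,1)$, consider the conditions

> **(W1)** $\quad w_k\ge\rho_k\sqrt{\kappa_k},\qquad \sum_kw_ku_k^2<\infty,\qquad \sup_kw_ku_k<\infty$;

> **(W2$_s$)** $\quad\displaystyle\sum_{k\ge1}\Delta_k\Bigl(\frac{\Delta_k}{w_k\ell_k}\Bigr)^{1/s}<\infty$.

We use summation by parts in the following form. If $c_k>0$ is nondecreasing and $S_j=\sum_{k=n}^{j-1}c_ky_k$, then
$$c_n\sum_{k=n}^{m-1}y_k=\frac{c_n}{c_{m-1}}S_m+\sum_{j=n+1}^{m-1}\Bigl(\frac{c_n}{c_{j-1}}-\frac{c_n}{c_j}\Bigr)S_j.\tag{6}$$
The right side is a convex combination of $S_{n+1},\dots,S_m$.

**Lemma 3.** *Under (W1), with probability one:*

1. *$\sum_kw_ku_k^2\|\xi_k\|^2<\infty$;*
2. *$\rho_nR_n^2\to0$;*
3. *if $\sum_kw_kD_k=\infty$, then $\sum_{k<n}w_kg_k'M_k\xi_k=o\bigl(\sum_{k<n}w_kD_k\bigr)$.*

*Proof.* Fix $N\in\mathbb N$ and, in the three claims, replace $\xi_k$ by $\xi_k\mathbf 1[V_k\le N]$. Nothing changes on $\{\sup_kV_k\le N\}$, and by Lemma 1 the union of these events has probability one. The new variables are martingale differences with conditional second moments at most $\sigma^2=N\psi(N)$.

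The first claim follows by taking expectations. The martingale $\sum_{k<n}\sqrt{\rho_k}M_k\xi_k$ is bounded in $L^2$, so it converges. Then (6) with $c_k=\sqrt{\rho_k}$ gives the second claim.

The sum in the third claim is a square-integrable martingale, since $\|g_k\|^2\le2LN$ when $V_k\le N$. By (4), its predictable quadratic variation is at most
$$\sigma^2\bigl(\sup_kw_ku_k\bigr)\sum_{k<n}w_kD_k.$$
A square-integrable martingale converges almost surely where this variation stays bounded, and is of smaller order than the variation elsewhere [18, §§12.13–12.14]. Either alternative gives the claim. ∎

Let $e_k=F(\beta_k)-F_\infty$. Let $\mathcal E_s$ be the event that, for some $\mu>0$, we have $|e_k|^{1+s}\le\mu\|g_k\|^2$ for all large $k$. The sequence $e_k$ is not adapted and may change sign, so we argue path by path.

**Lemma 4.** *Under (W1) and (W2$_s$), $\sum_kw_kD_k<\infty$ almost surely on $\mathcal E_s$.*

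*Proof.* Fix a path in $\mathcal E_s$ on which Lemmas 1 and 3 hold, and suppose that the series diverges. Define
$$Y_k=-\tfrac14D_k-g_k'M_k\xi_k+Lu_k^2\|\xi_k\|^2,\qquad W_n=\sum_{k<n}w_kY_k.$$
By Lemma 3, $W_n\to-\infty$. For large $k$ we have $Lu_k\le1/2$, so (4) and (5) give
$$e_{k+1}\le e_k-\tfrac14D_k+Y_k.\tag{7}$$
Multiplying by $w_k$ and using $D_k\ge\ell_k|e_k|^{1+s}/\mu$, we obtain, for large $k$,
$$w_ke_{k+1}-w_{k-1}e_k\le\Bigl[\Delta_k|e_k|-\frac{w_k\ell_k}{4\mu}|e_k|^{1+s}\Bigr]+w_kY_k.$$
The bracket is nonpositive unless $|e_k|^s<4\mu\Delta_k/(w_k\ell_k)$. It is therefore at most $\Delta_k\bigl(4\mu\Delta_k/(w_k\ell_k)\bigr)^{1/s}$, which is summable. Summing gives
$$w_{n-1}e_n\le O(1)+W_n\to-\infty.$$
Hence there is an $n_1$ such that $e_k<0$ and (7) hold for all $k\ge n_1$.

Since $W_k\to-\infty$, some $n\ge n_1$ maximizes $W_k$ over $k\ge n_1$. All the sums $\sum_{k=n}^{j-1}w_kY_k$ are then nonpositive. By (6), so are all the sums $\sum_{k=n}^{m-1}Y_k$. Now (7) gives $e_m\le e_n<0$ for every $m>n$, which contradicts $e_m\to0$. ∎

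Together, the lemmas give the convergence theorem.

**Theorem 1.** *Assume (NM-5), (Q1) and (Q2). Then $F(\beta_k)$ converges with probability one, and the following hold.*

1. *If $\sup_k\kappa_k<\infty$, then $\dot F(\beta_k)\to0$ with probability one.*
2. *Assume (DG-3), (W1), and (W2$_s$) for every $s\in(0,1)$. Then*
$$\rho_k\|\dot F(\beta_k)\|^2\to0\quad\text{almost surely on }\{\sup\nolimits_k\|\beta_k\|<\infty\}.$$
*This event has probability one if $F$ is coercive.*
3. *If (DG-3) holds everywhere with $s=0$, then part 2 requires (W2$_s$) for only one $s\in(0,1)$.*

*Proof.* Under (W1), Lemma 2 gives
$$\rho_n\|g_n\|^2\le8L\sum_{k\ge n}w_kD_k+4L^2\rho_nR_n^2.$$
By Lemma 3, it suffices to show that $\sum_kw_kD_k<\infty$. For part 1, take $\rho_k=1$ and $w_k=\sup_j\sqrt{\kappa_j}$, and apply Lemma 1.

On a bounded path, the limit points of $\{\beta_k\}$ form a compact set on which $F=F_\infty$. Cover it by finitely many open neighborhoods from (DG-3). The iterates eventually lie in their union, and $|e_k|\le1$ eventually. So the path belongs to $\mathcal E_s$ for every $s\in(0,1)$ exceeding the finitely many exponents involved. Lemma 4, applied to all rational $s$, proves part 2. Applied to the one given $s$, it proves part 3. If $F$ is coercive, boundedness follows from Lemma 1. ∎

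If $\Delta_k=O(\ell_k)$, then (W2$_s$) holds for every $s\in(0,1)$, because $\sum_k\Delta_kw_k^{-1/s}\le\int_{w_0}^\infty t^{-1/s}dt$. For nondecreasing $\kappa_k$, strong convergence in part 2 therefore follows from
$$\sum_ku_k^2\sqrt{\kappa_k}<\infty,\qquad\sup_ku_k\sqrt{\kappa_k}<\infty,\qquad\sqrt{\kappa_k}-\sqrt{\kappa_{k-1}}=O(\ell_k).$$
These conditions do not involve the Łojasiewicz exponent.

For the bounds in (2), define
$$r_N=\frac{5a-b-2}{2},\qquad r_D=\frac{a+2-3b}{2}.$$
Condition (3) says that $r_N>0$ and $r_D\ge0$.

**Corollary 1.** *Let $F$ be a coercive BCN function satisfying (DG-3), and let the $M_k$ be symmetric, $\mathcal F_k$-measurable and satisfy (2). If $0\le r<r_N$ and $r\le r_D$, then*
$$k^r\|\dot F(\beta_k)\|^2\to0\quad\text{with probability one}.$$
*If (DG-3) holds everywhere with $s=0$ and $b<1$, the restriction $r\le r_D$ can be dropped.*

*Proof.* Take $\rho_k=(k+1)^r$ and $w_k=\sqrt{A/B}\,(k+1)^d$, where $d=r+(b-a)/2$. The inequality $r<r_N$ means $d<2a-1$. Since $2a-1\le a$, (W1) holds.

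The inequality $r\le r_D$ means $d\le1-b$, which gives $\Delta_k=O(\ell_k)$. In general, the terms in (W2$_s$) are $O(k^{d-1-(1-b)/s})$, and these are summable for small $s$ when $b<1$. ∎

**Remark.** On the event of bounded iterates, parts 2 and 3 of Theorem 1 need only a locally Lipschitz gradient and a locally bounded variance. To see this, multiply $F$ by a smooth compactly supported function equal to one on the ball of radius $N+1$, set the noise to zero outside the ball of radius $N$, and keep the same random matrices $M_k$. Lemmas 1–4 apply to the modified recursion, which agrees with (1) on $\{\sup_k\|\beta_k\|\le N\}$. This covers, for example, bounded trajectories for empirical risks of networks with analytic activations and losses.

## 6 Sharpness

### 6.1 Test Functions

In §§6.1–6.4, let $\ell_k=B(k+1)^{-b}$ and $u_k=A(k+1)^{-a}$ with $a<b$, so that $\kappa_k\uparrow\infty$. Call a symmetric matrix *admissible at time $k$* if its eigenvalues lie in $[\ell_k,u_k]$.

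Write $\theta=(x,y,z)$ with $z\in\mathbb R^{p-2}$. Let $\varphi(x)=\int_0^x\min\{1,(3-|t|)_+\}\,dt$, and put
$$P=(|x|-2)_+^2+(|y|-2)_+^2+\tfrac12\|z\|^2,$$
$$F_1=xy+P,\qquad F_n=\varphi(x)^n\varphi(y)+P\quad(n\ge2).$$
Each $F_n$ is coercive and semialgebraic, and has a Lipschitz gradient. It equals $x^ny+\|z\|^2/2$ when $|x|,|y|\le2$. The stationary points of $F_1$ are $0$ and $\pm(4,-4,0)$. All three are nondegenerate, so $F_1$ satisfies (DG-3) with $s=0$.

Multiplying $f$ by a positive constant has the same effect on (1) as multiplying $A$ and $B$ by it. We may therefore assume that $AL<1$, where $L\ge1$ is a Lipschitz constant of $\dot F_n$. By the contraction principle, each map $\theta\mapsto\theta-\ell_k\dot F_n(\theta)$ is then onto. Thus, for any $K$, we can reach any prescribed $\beta_K$ by choosing $\beta_0$ and taking noiseless steps with $M_k=\ell_kI$.

After time $K$, we use a $2\times2$ block on $(x,y)$ and the block $\ell_kI$ on $z$.

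### 6.2 Excursions near a Level Set

Fix $n\ge1$. In the plane, define
$$G=x^ny,\qquad H=\tfrac12(x^2-ny^2),\qquad\mathcal R=\{x=\sqrt n\,y>0\},$$
$$\Omega=\{x>0,\ \ 0<G\le n^{-1/2},\ \ 0\le H\le1\}.$$
On $\Omega$ we have $0<y\le x$. If also $x\ge1$, then $y\le G$, and so $x^2=2H+ny^2\le3$. Hence $\Omega\subset(0,\sqrt3\,]^2$.

**Lemma 5.** *There are constants $C_0$ and $K$ with the following property. Suppose that $m\ge K$, $\theta_m\in\mathcal R\cap\Omega$ and $G(\theta_m)\ge C_0\kappa_m^{-1/2}$. Then there are $m^*>m$ and admissible matrices $M_m,\dots,M_{m^*-1}$ such that the points $\theta_{k+1}=\theta_k-M_k\dot G(\theta_k)$ stay in $\Omega$, and*

1. *$\theta_{m^*}\in\mathcal R$, while $H(\theta_k)>0$ for $m<k<m^*$;*
2. *$\|\dot G(\theta_k)\|\ge1$ for some $m<k<m^*$.*

*Proof.* At $\theta\in\Omega$, let
$$g=\dot G=x^{n-1}(ny,x),\qquad g^\perp=x^{n-1}(x,-ny)=x^{n-1}\dot H.$$
These vectors are nonzero, orthogonal and of equal length. Put $h_k=\frac12\sqrt{\ell_ku_k}$. For $t\in[-1,1]$, let $M$ be given in the orthonormal basis $(g,g^\perp)/\|g\|$ by
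$$\begin{pmatrix}2\ell_k&-th_k\\-th_k&u_k/2\end{pmatrix}.$$
Take $K$ so large that $\kappa_K\ge16$. Then $M-\ell_kI$ has positive diagonal entries and determinant at least $\ell_k(u_k/4-\ell_k)>0$. Also $\operatorname{tr}M\le u_k$. So $M$ is admissible. The next point is
$$\theta^+=\theta-2\ell_kg+th_kg^\perp,\qquad\text{with}\quad\|\theta^+-\theta\|^2\le2h_k^2\|g\|^2.$$

Let $Q=2^{n-1}$. The first coordinate changes by at most $(2n\ell_k+h_k)Qx$. Thus, for $K$ large, and uniformly in $\theta\in\Omega$ and $t$, we have $x^+>0$, $\theta^+\in[-2,2]^2$ and $|H(\theta^+)-H(\theta)|\le1/2$.

The first-order changes in $G$ and $H$ are $-2\ell_k\|g\|^2$ and $th_k\|g\|^2/x^{n-1}$. Both Taylor remainders are $O(h_k^2)\|g\|^2$, uniformly on $\Omega$, and $h_k^2=\ell_ku_k/4$. After enlarging $K$,
$$0<G(\theta)-G(\theta^+)\le3\ell_k\|g\|^2\le\kappa_k^{-1/2}\qquad(|t|\le1),\tag{8}$$
$$t\,[H(\theta^+)-H(\theta)]\ge\frac{h_k\|g\|^2}{2Q}\qquad(t=\pm1).\tag{9}$$
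The last inequality in (8) uses $\ell_k=2h_k\kappa_k^{-1/2}$ and the boundedness of $g$ on $\Omega$. Combining (8) and (9),
$$G(\theta)-G(\theta^+)\le12Q\,\kappa_k^{-1/2}\,|H(\theta^+)-H(\theta)|\qquad(t=\pm1).\tag{10}$$

Starting from $\theta_m$, use $t=1$ until $H\ge1/2$. Then use $t=-1$ as long as this leaves $H$ positive. At the first step where it would not, choose $t\in[-1,1]$ with $H(\theta^+)=0$, and stop. Such a $t$ exists by continuity, since $t=1$ increases $H$.

As long as the points remain in $\Omega$, the value of $H$ rises and then falls within $[0,1]$, so its total variation is at most $2$. By (10), and by (8) for the final step, $G$ falls by at most $(24Q+1)\kappa_m^{-1/2}$ in total. Set $C_0=2(24Q+1)$. By induction, every point satisfies $G\ge G(\theta_m)/2$ and lies in $\Omega$.

Since $x^{n+1}\ge G$ and $\|g\|\ge x^n$, the gradient is bounded away from zero during the procedure. By (9) and $\sum_kh_k=\infty$, both phases end in finitely many steps. At the end of the first phase, $H\ge1/2$, so $x\ge1$ and $\|g\|\ge1$. ∎

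We call the steps in Lemma 5 an *excursion*.

### 6.3 Failure Caused by a Flat Stationary Point

**Proposition 1.** *Let $p\ge2$ and $3b>a+2$. There are a coercive semialgebraic BCN function without noise, a starting point, and nonrandom symmetric matrices satisfying (2), such that the iterates are bounded and $\limsup_k\|\dot F(\beta_k)\|>0$.*

*Proof.* The hypothesis says that $1-b<(b-a)/2$. Choose $n\ge2$ with
$$\frac{n+1}{n-1}(1-b)<\frac{b-a}2.\tag{11}$$
Take $f=F_n$, and start at time $K$ in $\mathcal R\cap\Omega$ with $z=0$.

On $\mathcal R$, we have $\dot G(\theta)=\sqrt n\,x^{n-1}\theta$. A step with $M_k=\ell_kI$ therefore multiplies $\theta$ by $1-\epsilon_k$, where $\epsilon_k=\sqrt n\,\ell_kx_k^{n-1}$. Enlarge $K$ so that $(n-1)\epsilon_k\le1/2$ throughout $\Omega$. Such steps preserve $\mathcal R\cap\Omega$. Since $(1-\epsilon_k)^{-(n-1)}\le1+2(n-1)\epsilon_k$, they satisfy
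$$x_{k+1}^{-(n-1)}\le x_k^{-(n-1)}+2(n-1)\sqrt n\,\ell_k.$$
If we keep taking these steps from any point of $\mathcal R\cap\Omega$, at any starting time, then for some $c>0$,
$$G(\theta_k)=n^{-1/2}x_k^{n+1}\ge c\Bigl(1+\sum_{j<k}\ell_j\Bigr)^{-(n+1)/(n-1)}.$$
The sum is $O(k^{1-b})$ if $b<1$, and $O(\log k)$ if $b=1$. By (11), $\sqrt{\kappa_k}\,G(\theta_k)\to\infty$.

So Lemma 5 applies after a finite wait. Its excursion reaches a gradient of norm at least one and returns to $\mathcal R\cap\Omega$. Alternate waiting and excursions forever. ∎

This example, for instance with $a=3/4$ and $b=1$, satisfies all hypotheses of [10, Corollary 1] and [12, Theorem 3], and violates their conclusion about the gradient. It also shows that the bound on the condition number in [11, Theorem 3.7] cannot simply be dropped.

### 6.4 Failure Caused by Noise

**Proposition 2.** *Let $p\ge3$, $a<b$ and $r=\max\{r_N,0\}$. There are a problem with bounded variance whose objective is a positive multiple of $F_1$, a starting point, and symmetric $\mathcal F_k$-measurable matrices satisfying (2), such that with probability one*
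$$\limsup_kk^r\|\dot F(\beta_k)\|^2>0.$$

*Proof.* Use Lemma 5 with $n=1$, and define
$$\eta_k=(k+1)^{-r/2},\qquad\gamma_k=\sqrt{C_0}\,\eta_k\kappa_k^{-1/4},\qquad J_k=3\gamma_k/u_k.$$
Then $\gamma_k$ decreases to zero, and $J_k^{-2}$ is a constant multiple of $(k+1)^{-1+r-r_N}$. Since $0\le r-r_N<1/4$, we have $J_k\to\infty$ and $\sum_kJ_k^{-2}=\infty$. Enlarge $K$ so that $J_k\ge1$, $4\gamma_k\le1$ and $C_0\kappa_k^{-1/2}\le1$ for all $k\ge K$.

Let $X$ be uniform on $[-1,1]$, and put
$$\zeta_k(X)=J_k\operatorname{sign}(X)\,\mathbf 1[\,|X|\le J_k^{-2}\,].$$
This variable has mean zero and variance one.

*The process.* Start from $\beta_K=(0,0,1,0,\dots,0)$. Call a state *idle* at time $k$ if $x=y$ and $|x|<\gamma_k$. At an idle state, use the planar block $u_kI$ and the noise $\zeta_k(X_{k+1})(1,1,0,\dots,0)$. The next state has $x=y$ and $|x|\le4\gamma_k\le1$. If the noise is nonzero, it also has $|x|\ge2\gamma_k$, so it is not idle.

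If $x=y$ and $\gamma_m\le|x|\le1$ at time $m$, begin a noiseless excursion as follows. Set
$$\lambda=\operatorname{sign}(x)\min\bigl\{1,\ |x|\kappa_m^{1/4}/\sqrt{C_0}\bigr\}.$$
Then $\eta_m\le|\lambda|\le1$. The point $(x,x)/\lambda$ lies on $\mathcal R$ and has $G=\max\{x^2,C_0\kappa_m^{-1/2}\}\le1$. Use the matrices that Lemma 5 supplies for this point.

Because $\dot G$ is linear, the planar iterates follow $\lambda$ times the path in the lemma. They stay in $[-2,2]^2$, avoid the line $x=y$ until the excursion ends, and return to it with a smaller $|x|$. At some time $k$ during the excursion,
$$\|g_k\|\ge\eta_m\ge\eta_k.\tag{12}$$

These rules define the process for all $k\ge K$. By the second Borel–Cantelli lemma, $\zeta_k(X_{k+1})\ne0$ infinitely often with probability one. If there were only finitely many excursions, all sufficiently late states would be idle, which is then impossible. Thus (12) holds infinitely often.

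*The stochastic objective.* It remains to realize the noise as the gradient of a single function $f$. The set $\mathcal S_k$ of states reachable at time $k$ is finite. All its points have the same third coordinate, and this coordinate is positive and strictly decreasing in $k$. We can therefore choose radii $d_k>0$ such that the closed balls of radius $d_k$ about the points of $\mathcal S_k$, over all $k\ge0$, are pairwise disjoint.

Let $\chi$ be smooth and supported in the unit ball, with $\dot\chi(0)=(1,1,0,\dots,0)$. Define
$$f(\theta,X)=F_1(\theta)+\sum_{k\ge K}\zeta_k(X)\sum_{\substack{\vartheta\in\mathcal S_k\\ \vartheta\text{ idle}}}d_k\,\chi\Bigl(\frac{\theta-\vartheta}{d_k}\Bigr).$$
For each value of $X$, only finitely many terms are nonzero, so $f(\cdot,X)$ is continuously differentiable. At each $\theta$, at most one term contributes. Hence $\mathbb E[f]=F_1$, the stochastic gradient is unbiased, and its variance is at most $\sup\|\dot\chi\|^2$. At each point of $\mathcal S_k$, its noise is exactly the one prescribed above. ∎

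### 6.5 The Exact Range

**Theorem 2.** *Fix $p\ge3$, $0<B\le A$ and $1/2<a\le b\le1$. The following are equivalent.*

1. *For every coercive BCN function satisfying (DG-3), every $\beta_0$, and all symmetric $\mathcal F_k$-measurable $M_k$ satisfying (2), $\dot F(\beta_k)\to0$ with probability one.*
2. *$b<5a-2$ and $3b\le a+2$.*

*The equivalence also holds if the first statement is restricted to semialgebraic objectives with bounded variance.*

*Proof.* Sufficiency is Corollary 1 with $r=0$. If either inequality fails, then $a<b$. Apply Proposition 1 if $3b>a+2$. Apply Proposition 2, in which $r=0$, if $b\ge5a-2$. ∎

The region is the triangle with vertices $(1/2,1/2)$, $(1,1)$ and $(4/7,6/7)$, with the edge $b=5a-2$ removed. Throughout it, $b-a<2/7$, and every value in $[0,2/7)$ occurs at $a=4/7$.

Proposition 2 also settles the rate for functions with $s=0$. If $a<b<1$ and $r_N>0$, then $\|\dot F(\beta_k)\|^2=o(k^{-r})$ is guaranteed on this class exactly for $r<r_N$.

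### 6.6 Growth of the Noise

Finally, we make (Q2) explicit. The first part below is a discrete form of Bihari's classical argument [3].

**Proposition 3.**

1. *If $\int_1^\infty dv/(v\psi(v))=\infty$ and $\sum_ku_k^2<\infty$, then (Q2) holds.*
2. *If $u_k=A(k+1)^{-a}$ with $1/2<a\le1$, and $\psi(v)=o(\log^{2a}v)$, then (Q2) holds.*
3. *For these $u_k$ and $\psi(v)=O(\log^{2a}v)$, SGD with $M_k=u_k$ can diverge on $F(\theta)=\theta^2/2$.*

*Proof.* For part 1, the function $\int_1^vdt/(t\psi(t))$ increases by at most $cu_k^2$ between $v_k$ and $v_{k+1}$.

For part 2, let $y_k=\log v_k$. For each $\eta>0$, there is a $C$ with $cA^2\psi(e^y)\le C+(\eta y)^{2a}$ for all $y\ge0$. Hence
$$y_{k+1}-y_k\le\frac C{(k+1)^{2a}}+\log\Bigl(1+\Bigl(\frac{\eta y_k}{k+1}\Bigr)^{2a}\Bigr).\tag{13}$$
Since $\log(1+t^{2a})\le2a\log(1+t)\le2t$, the discrete Gronwall inequality gives $y_k=O(k^{2\eta})$. Substituting this into (13) gives $y_{k+1}-y_k=O(k^{-2a(1-2\eta)})$, which is summable for small $\eta$.

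For part 3, let $X$ be a uniform random sign, $V=1+\theta^2/2$, and
$$\dot f(\theta,X)=\theta+(1+4/A)\,X\,\theta\,(\log V(\theta))^a.$$
The variance is $O(V\log^{2a}V)$. If $\log V_k\ge k+1$, then
$$|\beta_{k+1}|\ge(A+4-|1-u_k|)\,|\beta_k|\ge3|\beta_k|,$$
so $V_{k+1}\ge9V_k-8\ge eV_k$. Starting with $V_0\ge e$, every path diverges. ∎

## 7 Conclusion

The strong convergence theorem of [10] fails as stated, but it can be recovered for a wide range of ill-conditioned, adaptive learning rates on Łojasiewicz functions. For power-law eigenvalue bounds, we determined this range exactly. Three questions remain open.

1. Proposition 1 uses nonrandom matrices, whereas Proposition 2 uses matrices that react to the iterates. Is $b<5a-2$ still necessary for nonrandom matrices?
2. Proposition 2 relies on rare, large noise values. How much does the range grow under higher moments or bounded noise?
3. For growing condition numbers, our results concern bounded trajectories. Which conditions on $F$ at infinity can replace coercivity?
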